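\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage{enumerate}

\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\begin{document}

\title{Effective Secrecy with Unknown Traffic:\\ A Memory Threshold and a Power Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Effective secrecy is studied for discrete memoryless wire-tap channels when the eavesdropper knows the stationary law of the innocent traffic, while the sender has only a private recording whose length is proportional to the block length $n$. Security in variational distance is required uniformly over all sources whose order-$k$ conditional entropy is within $Be^{-\beta k}$ of the entropy rate. For ergodic traffic with entropy rate below $\beta$, one keyless code attains the difference of the two information rates. This is optimal if the main channel is less noisy and the eavesdropper's channel has linearly independent rows. For i.i.d.\ traffic with full support and entropy above $\beta$, no positive rate is possible with any key, provided that no row of the eavesdropper's channel is a mixture of the others. We also find the exact throughput exponent against a noiseless eavesdropper for $q$-ary sources whose transition probabilities are bounded below and vary by at most $Be^{-\beta k/2}$ given the last $k$ letters, where $\beta\le\ln q$. With a key, a main channel of positive capacity and a recording longer than the block by a constant factor, the optimal message length is $n^{\gamma+o(1)}$ with $\gamma=(\ln q+2\beta)/(2\ln q+\beta)$.
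\end{abstract}

\section{Introduction}

Wyner \cite{Wyner} and Csisz\'ar and K\"orner \cite{CK} found the largest rate at which a message $M$ can cross a wire-tap channel and remain unknown to an eavesdropper who observes $Z^n$. Hou and Kramer \cite{HK} asked in addition that the eavesdropper should not notice that there is a message. Their criterion, {\em effective secrecy}, is
\begin{align}
D(P_{MZ^n}\|P_MQ_{Z^n})\to0 \label{eq:eff}
\end{align}
where $Q_{Z^n}$ is the law of $Z^n$ under innocent traffic. They showed that the secrecy capacity can be attained under \eqref{eq:eff}, see also \cite{HKB}. In these works the innocent traffic is independent and identically distributed (i.i.d.), and the code is built from its distribution.

Real traffic has memory, and a sender knows it only from examples. Because \eqref{eq:eff} is not normalized, a modeling error of order $1/n$ nats per letter is already too large. An estimate based on $O(n)$ letters makes an error of this order even for a coin of unknown bias. It is therefore not clear that stealth at a positive rate survives when the model is unknown.

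Earlier work suggests two opposite answers. Cachin \cite{Cachin} gave a universal stegosystem for i.i.d.\ sources under normalized divergence. Ryabko and Ryabko \cite{RR06} obtained perfect security for such sources and singled out dependent sources as the main open question. They later reached the entropy rate for Markov sources with a known bound on the order \cite{RR11}. On the other hand, embedding methods that do not preserve the source law obey a {\em square root law} \cite{FKF}, as does covert communication against a silent background \cite{Bash}. Ker \cite{Ker} studied this law for parties with imperfect information about the source. These results do not say which behavior is forced on a sender who faces a source of unbounded memory and may use any code.

We answer this question for sources whose memory decays exponentially, at a rate $\beta$ defined in Section~\ref{sec:pre}. The sender has a recording of $O(n)$ letters. There are two results.
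\begin{itemize}
\item There is a threshold where $\beta$ equals the {\em entropy rate} of the traffic. For ergodic traffic of smaller entropy, the usual wire-tap rate is achievable without a model. For i.i.d.\ traffic with full support and larger entropy, a code that is stealthy uniformly over the class has rate zero, whatever the key length. The latter holds for every eavesdropper channel in which no row is a mixture of the others, however noisy it is.
\item For $q$-ary sources with positive, H\"older continuous transition probabilities and $\beta\le\ln q$, we determine how much can be sent past a noiseless eavesdropper. With a key and a recording of $\lambda n$ letters, $\lambda>1$, the optimal message length is $n^{\gamma+o(1)}$, where
\begin{align}
\gamma=\frac{\ln q+2\beta}{2\ln q+\beta}. \label{eq:gamma}
\end{align}
The exponent is the same for all main channels of positive capacity. It tends to $1/2$ as $\beta\to0$ and equals $1$ at $\beta=\ln q$. The square root law and the linear law of \cite{HK} are thus the two ends of one curve.
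\end{itemize}

Section~\ref{sec:pre} describes the model. Section~\ref{sec:main} proves the threshold and Section~\ref{sec:power} proves the power law. Section~\ref{sec:hyp} expresses the results in terms of detection errors, and Section~\ref{sec:dis} compares them with related work.

\section{Preliminaries}
\label{sec:pre}

\subsection{Notation}
Alphabets are finite, logarithms are natural, and $h_b$ is the binary entropy function. We write $x_i^j=x_i,\dots,x_j$ and $x^j=x_1^j$. A {\em $k$-window} of a sequence is a block of $k$ consecutive letters. The variational distance is $\|P-P'\|=\frac12\sum_x|P(x)-P'(x)|$, and $|\cdot|_2$ is the Euclidean norm. An event holds {\em w.h.p.} if its probability tends to one as $n\to\infty$. Standard facts on entropy and concentration are taken from \cite{CT,BLM}.

A {\em source} $Q$ is the law of a stationary process on $\set X$, where $q=|\set X|\ge2$. The probability of a word $w$ is $Q(w)$, and $Q(v|w)=Q(wv)/Q(w)$. The entropy rate is $\bar H(Q)$.

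\subsection{Wire-Tap Channel with Unknown Traffic}
We keep the names used in \cite{HK}. Joey sends $X^n$ over a memoryless channel. Chandler receives $Y^n$ through $W_Y$, and Ross receives $Z^n$ through $W_Z$. When Joey is innocent, $X^n$ comes from a source $Q$. The resulting laws are $Q_{X^n}$, $Q_{Y^n}$ and $Q_{Z^n}$, and the information rates are
\[
\bar I_Y(Q)=\lim_{n\to\infty}\tfrac1nI(X^n;Y^n),\qquad \bar I_Z(Q)=\lim_{n\to\infty}\tfrac1nI(X^n;Z^n).
\]
For a distribution $P$ on $\set X^n$ we denote the output laws by $PW_Y$ and $PW_Z$.

Ross knows $Q$ and the code. The code may depend on the channels but not on $Q$. Instead, Joey has a {\em recording} $S^N$ drawn from $Q$, where $N=\lceil\lambda n\rceil$ and $\lambda\ge1$ is fixed. Nobody else sees the recording. For $\lambda=1$ it may be thought of as the block that he would otherwise have sent.

The message $M$ is uniform on $L$ values. Joey and Chandler share a key $K$ that is uniform on $L_K$ values, and $M$, $K$, $S^N$ are independent. A stochastic encoder maps $(M,K,S^N)$ to $X^n$, and a decoder maps $(Y^n,K)$ to $\hat M$. The code has rates $R$ and $R_K$ if $L=\lceil e^{nR}\rceil$ and $L_K=\lceil e^{nR_K}\rceil$. The keyless case is $R_K=0$. We set $P_e(Q)=\Pr[\hat M\ne M]$ and
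\begin{align}
D_Q=D(P_{MZ^n}\|P_MQ_{Z^n}),\qquad d_Q=\|P_{MZ^n}-P_MQ_{Z^n}\|,\qquad s_Q=\|P_{Z^n}-Q_{Z^n}\|.
\end{align}
The first two quantities measure effective secrecy, and the third measures stealth alone. Pinsker's inequality gives $s_Q\le d_Q\le\sqrt{D_Q/2}$.

We need two simple lemmas.

\begin{lemma}\label{lem:cont}
Let $G$ be a distribution whose nonzero values are at least $e^{-O(n)}$. If $P$ and $P'$ are supported within the support of $G$ and $\|P-P'\|=o(1/n)$, then $D(P\|G)-D(P'\|G)\to0$.
\end{lemma}
\begin{IEEEproof}
Put $\epsilon=\|P-P'\|$. The support has $e^{O(n)}$ points, so the entropies of $P$ and $P'$ differ by at most $h_b(\epsilon)+O(n\epsilon)$. The two expectations of $\ln G$ differ by $O(n\epsilon)$.
\end{IEEEproof}

\begin{lemma}\label{lem:list}
If each $s^N$ is assigned a list $\set L(s^N)\subseteq\set X^n$ of size at most $\Lambda$, then $\Pr[X^n\in\set L(S^N)]\le \Pr[\hat M\ne M]+\Lambda/L$.
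\end{lemma}
\begin{IEEEproof}
Fix the recording and the key. The probability that $X^n\in\set L$ and $\hat M=M$ is at most $\frac1L\sum_{x^n\in\set L}\sum_m\Pr[\hat M=m|X^n=x^n]\le\Lambda/L$.
\end{IEEEproof}

\subsection{Memory}
Let $\delta_k(Q)=H(X_{k+1}|X^k)-\bar H(Q)$. This is the information about the next letter that lies more than $k$ letters in the past. For $\beta,B>0$ define
\begin{align}
\set Q(\beta,B)=\{Q:\ \delta_k(Q)\le Be^{-\beta k}\text{ for all }k\ge0\}.
\end{align}
We also use a pointwise version. Put $\theta=e^{-\beta/2}$ and let $0<c<1/q$. The {\em H\"older class} $\set H(\beta,B,c)$ consists of the sources with
\begin{align}
Q(a|w)\ge c,\qquad |Q(a|uw)-Q(a|w)|\le B\theta^{|w|} \label{eq:holder}
\end{align}
for all letters $a$ and all words $u,w$, possibly empty. Bounding divergence by $\chi^2$-distance shows that $\set H(\beta,B,c)\subseteq\set Q(\beta,qB^2/c)$.

\section{Main Result and Proof}
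\label{sec:main}

Define
\begin{align}
C(Q)=\min\{\bar I_Y(Q),\ \bar I_Y(Q)-\bar I_Z(Q)+R_K\}.
\end{align}
For i.i.d.\ traffic and no key, this is the rate $I(X;Y)-I(X;Z)$ achieved in \cite{HK}.

\begin{theorem}\label{thm1}
Fix $\beta,B>0$ and $\lambda\ge1$.
\begin{enumerate}[(a)]
\item For all $R>0$ and $R_K\ge0$ there is a sequence of codes with these rates, not depending on $B$ or $c$, such that
\[
\sup_{Q\in\set Q(\beta,B)}d_Q\to0,\qquad \sup_{Q\in\set H(\beta,B,c)}D_Q\to0,
\]
and $P_e(Q)\to0$ for every ergodic $Q\in\set Q(\beta,B)$ with $\bar H(Q)<\beta$ and $C(Q)>R$.
\item Suppose that $W_Y$ is less noisy than $W_Z$ and that the rows of $W_Z$ are linearly independent. If $P_e(Q)\to0$ and $d_Q\to0$ for a source $Q$, then $R\le C(Q)$, even if the codes are designed for $Q$.
\item Suppose that no row of $W_Z$ is a convex combination of the other rows. Let $Q_0$ be an i.i.d.\ source with full support and $\bar H(Q_0)>\beta$. Then every sequence of codes with rate $R>0$ and keys of any length satisfies
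\[
\liminf_{n\to\infty}\Big[P_e(Q_0)+\sup_{Q\in\set Q(\beta,B)}s_Q\Big]\ge1 .
\]
The supremum may be restricted to ergodic Markov sources of finite order.
\end{enumerate}
\end{theorem}

\subsection{Achievability}
We prove (a). Joey replaces $S^n$ by a codeword with the same Markov type, as in \cite{RR11}, but the order grows with $n$:
\begin{align}
k=\lceil\beta^{-1}\ln(n\ln n)\rceil .
\end{align}

{\em Cells:} The {\em type} of $x^n$ consists of $x^k$ and the counts of all $(k+1)$-windows. Let $U_{\set A}$ denote the uniform distribution on a set $\set A$. For $x^n$ with type class $\set T$, let $\rho(x^n)$ be the least integer $\rho\ge0$ such that
\begin{align}
\Pr\big[W_Z^n(Z^n|x^n)>e^{\rho}\,U_{\set T}W_Z(Z^n)\,\big|\,X^n=x^n\big]\le n^{-5}. \label{eq:rho}
\end{align}
Since $|\set T|\le q^n$, we have $\rho\le\lceil n\ln q\rceil$. A {\em cell} is the set of all sequences with a given type and a given $\rho$. The cell of $x^n$ is $\set A(x^n)$. The next lemma is the only place where $\bar H(Q)<\beta$ is used.

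\begin{lemma}\label{lem:pi}
There are weights $\pi(\set A)>0$ on the cells, with sum at most one, such that $\frac1n\ln\pi(\set A(S^n))\to0$ in probability for every ergodic $Q$ with $\bar H(Q)<\beta$.
\end{lemma}
\begin{IEEEproof}
For $1\le j\le k$ consider the $(k+j)$-windows of $x^n$ that start at $1,j+1,2j+1,\dots$, and let $t_j$ be the number of distinct words among them. The cell of $x^n$ is determined by $j$, $t_j$, $\rho$, these words with their multiplicities, the first $k$ letters and the last $2k$ letters. This is a prefix-free description with $O((t_j+1)\ln n)$ bits. Let $\pi(\set A)=2^{-l}$, where $l$ is the length of the shortest description of $\set A$. Kraft's inequality bounds the sum of the weights.

Given $Q$, choose $0<\eta<1$ with $(1+\eta)(\bar H(Q)+\eta)<\beta$ and put $j=\lfloor\eta k\rfloor$. By the Shannon--McMillan theorem, some set of at most $e^{(k+j)(\bar H(Q)+\eta)}=n^{1-\Omega(1)}$ words of length $k+j$ has probability $1-o(1)$. Hence $\E[t_j]\le n^{1-\Omega(1)}+o(n/j)=o(n/\ln n)$.
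\end{IEEEproof}

{\em Random Code:} For a cell $\set A$ with value $\rho$, put $L_{\set A}=\lceil n^4e^\rho/L_K\rceil$. Draw $x^n(\set A,m,\kappa,w)$ independently from $U_{\set A}$ for every message $m$, key $\kappa$ and index $w\le L_{\set A}$.

{\em Encoding:} Joey computes $\set A=\set A(S^n)$, picks $w$ uniformly and sends $x^n(\set A,M,K,w)$.

{\em Decoding:} For every cell $\set A$, Chandler gives each of its codewords $x^n$ with key index $K$ the score
\begin{align}
\frac{\pi(\set A)}{LL_{\set A}}\cdot\frac{W_Y^n(Y^n|x^n)}{U_{\set A}W_Y(Y^n)}
\end{align}
where $0/0=0$. He outputs the message of a codeword with the largest score.

{\em Choice of the Codebook:} Fix a codebook and condition on $\set A(S^n)=\set A$. Let $\sigma_{\set A}$ be the divergence of the law of $MZ^n$ from $P_M\times U_{\set A}W_Z$. Let $\epsilon_{\set A}$ be the probability that the transmitted codeword scores at most $n/\pi(\set A)$, and let $\epsilon'_{\set A}$ be the probability that another codeword scores more than $n/\pi(\set A)$. The error probability is at most $\epsilon_{\set A}+\epsilon'_{\set A}$.

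The Jensen bound \cite[Eq.~(23)]{HK} holds for any codeword distribution. With $X^n\sim U_{\set A}$ it gives
\begin{align}
\E[\sigma_{\set A}]&\le\E\ln\Big(1+\frac{W_Z^n(Z^n|X^n)}{L_KL_{\set A}\,U_{\set A}W_Z(Z^n)}\Big)\notag\\
&\overset{(a)}{\le} n^{-5}\ln(1+q^n)+n^{-4}\,\E\Big[\frac{U_{\set T}W_Z(Z^n)}{U_{\set A}W_Z(Z^n)}\Big]\overset{(b)}{=}O(n^{-4})
\end{align}
where (a) splits the expectation according to the event in \eqref{eq:rho}, and (b) holds because $Z^n\sim U_{\set A}W_Z$.

The values $\sigma_{\set A}$ and $\epsilon_{\set A}$ depend only on the codewords of $\set A$. With probability at least $1/3$, both are at most three times their means. Condition the codewords of each cell on this event. Before the conditioning, the scores of the codewords that were not sent have an expected sum of at most one. Each term involves at most two cells, so after the conditioning the expected sum is at most $9$. Markov's inequality gives $\E[\epsilon'_{\set A}]\le9\pi(\set A)/n$. Summing over the cells, we find one codebook such that, for every cell,
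\begin{align}
\sigma_{\set A}=O(n^{-4}),\qquad \epsilon_{\set A}\le3\bar\epsilon_{\set A},\qquad \epsilon'_{\set A}\le9/n \label{eq:book}
\end{align}
where $\bar\epsilon_{\set A}$ is the mean of $\epsilon_{\set A}$ before the conditioning.

{\em Secrecy:} For $Q\in\set Q(\beta,B)$ define
\[
\tilde Q=\sum_{\set A}Q_{X^n}(\set A)\,U_{\set A},\qquad Q'(x^n)=Q(x^k)\prod_{i>k}Q(x_i|x_{i-k}^{i-1}).
\]
The Markov approximation $Q'$ is constant on type classes, so resampling within cells leaves it unchanged. Data processing gives
\begin{align}
D(\tilde Q\|Q')\le D(Q_{X^n}\|Q')\le n\delta_k(Q)\le B/\ln n. \label{eq:close}
\end{align}
Thus $Q_{X^n}$, $Q'$ and $\tilde Q$ are within variational distance $o(1)$ of each other, uniformly in $Q$. By \eqref{eq:book} and Pinsker's inequality,
\begin{align}
\|P_{MZ^n}-P_M\times\tilde QW_Z\|=O(n^{-2}). \label{eq:tv}
\end{align}
It follows that $d_Q\to0$ uniformly.

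Now let $Q\in\set H(\beta,B,c)$. The inequality $\E_{\tilde Q}[f]\le D(\tilde Q\|Q')+\ln\E_{Q'}[e^f]$ with $f=\ln(Q'/Q_{X^n})$ yields
\[
D(\tilde Q\|Q_{X^n})\le2D(\tilde Q\|Q')+\ln\sum_{x^n}\frac{Q'(x^n)^2}{Q(x^n)} .
\]
Summing over one letter at a time, starting from the last, we see from \eqref{eq:holder} that the sum is at most $(1+qB^2e^{-\beta k}/c)^n$. Both terms on the right are therefore $O(1/\ln n)$. Moreover, $Q_{Z^n}(z^n)\ge c^n\prod_i\sum_aW_Z(z_i|a)$. Data processing, \eqref{eq:tv} and Lemma~\ref{lem:cont} give $D_Q\to0$ uniformly.

{\em Reliability:} Let $Q$ be ergodic, in $\set Q(\beta,B)$, and satisfy $\bar H(Q)<\beta$ and $C(Q)>R$. By \eqref{eq:book} it suffices to show that w.h.p.
\begin{align}
\ln\frac{W_Y^n(Y^n|X^n)}{U_{\set A}W_Y(Y^n)}>\ln\frac{nLL_{\set A}}{\pi(\set A)^2},\qquad \set A=\set A(X^n) \label{eq:goal}
\end{align}
when $X^n\sim\tilde Q$. By \eqref{eq:close}, an event holds w.h.p.\ under $\tilde Q$ if it does so under $Q_{X^n}$ or $Q'$. Fix $\eta>0$.

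Under $Q$, Markov's inequality shows that w.h.p.\ $\sum_{\set A'}\pi(\set A')U_{\set A'}W_Y(Y^n)\le nQ_{Y^n}(Y^n)$. An ergodic source and its output from a memoryless channel are jointly ergodic. By Lemma~\ref{lem:pi} and the Shannon--McMillan theorem, the left side of \eqref{eq:goal} is thus w.h.p.\ at least $n(\bar I_Y-\eta)$.

To bound $\rho$, choose a Markov law $G$ on $\set Z^n$ with fixed order and fixed positive transition probabilities, whose cross entropy rate exceeds the entropy rate of Ross's innocent output by less than $\eta/4$. Put $f=\ln[W_Z^n(Z^n|X^n)/G(Z^n)]$. By the ergodic theorem, w.h.p.\ $\E[f|X^n]\le n(\bar I_Z+\eta/4)$. Given such an $X^n$, the function $f$ has bounded differences in the independent letters $Z_i$. By McDiarmid's inequality it exceeds $n(\bar I_Z+\eta/2)$ with conditional probability $e^{-\Omega(n)}$.

Let $\set T$ be the type class of $X^n$. The event $G(Z^n)>e^{n\eta/4}U_{\set T}W_Z(Z^n)$ has probability at most $e^{-n\eta/4}$ under every $U_{\set T}$, and hence under $Q'$. So w.h.p.\ its conditional probability given $X^n$ is at most $n^{-6}$. Comparing with \eqref{eq:rho}, we obtain $\rho(X^n)\le n(\bar I_Z+\eta)$ w.h.p. The right side of \eqref{eq:goal} is then w.h.p.\ at most
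\[
n\big(R+\max\{0,\bar I_Z+\eta-R_K\}+\eta\big).
\]
Since $R<C(Q)$, this is less than $n(\bar I_Y-\eta)$ for small $\eta$. This proves (a).

\subsection{Converse for Known Traffic}
We prove (b). Since $d_Q\to0$, continuity of entropy gives $I(M;Z^n)=o(n)$ and shows that $H(Z^n)$ is within $o(n)$ of its innocent value. For fixed $t$ the rows of $W_Z^t$ are linearly independent. Hence the law of each $t$-window of $X^n$ tends to $Q_{X^t}$, uniformly in its position. Taking $t=1$ gives $I(X^n;Z^n)=n\bar I_Z+o(n)$. Splitting $X^n$ into blocks of a large length $t$ gives $I(X^n;Y^n)\le n\bar I_Y+o(n)$.

Fano's inequality gives $nR\le I(MK;Y^n)+o(n)$, so $R\le\bar I_Y$. Further,
\begin{align*}
nR&\overset{(a)}{\le} I(MK;Y^n)-I(MK;Z^n)+nR_K+o(n)\\
&\overset{(b)}{\le} I(X^n;Y^n)-I(X^n;Z^n)+nR_K+o(n)
\end{align*}
where (a) uses $I(MK;Z^n)\le I(M;Z^n)+H(K)$, and (b) uses $I(X^n;Y^n|MK)\ge I(X^n;Z^n|MK)$. The last inequality holds because the less noisy order passes to product channels \cite{KM}. Thus $R\le C(Q)$.

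\subsection{Converse for Unknown Traffic}
We prove (c). We plant a few long, rare phrases in $Q_0$. Ross can recognize them through the noise. Joey cannot locate them in his recording, so he must copy almost everything.

Let $h=\bar H(Q_0)$ and let $c_0$ be the smallest letter probability. Fix $\beta<\beta'<h$ and a small $\eta>0$, and put
\[
k=\lceil(1+\eta)h^{-1}\ln n\rceil,\qquad \ell=\lceil\ln^2n\rceil,\qquad \set G=\{w\in\set X^k:\ |\ln Q_0(w)+kh|\le k^{2/3}\}.
\]
Then $Q_0(\set G)\to1$, $|\set G|=n^{1+\eta+o(1)}$, and $Q_0(w)=n^{-1-\eta+o(1)}$ on $\set G$.

{\em Random Source:} Draw a dictionary $\Phi$ of $J=\lceil|\set G|(\ln n)/n\rceil=n^{\eta+o(1)}$ independent phrases of length $\ell$. The first $k$ letters of a phrase form its {\em head}, which is uniform on $\set G$. The other letters form its {\em body} and are drawn from $Q_0$.

Letters are now generated as follows. If the last $j$ letters are a prefix of a phrase for some $k\le j<\ell$, then the next letter is {\em forced} to continue that phrase. Conflicts are settled by a fixed rule. Otherwise the next letter is drawn from $Q_0$. This is a Markov chain of finite order. Let $Q_\Phi$ be an ergodic stationary law for it.

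\begin{lemma}\label{lem:member}
If $\eta$ is small, then w.h.p.\ $\Phi$ is such that $Q_\Phi\in\set Q(\beta,B)$ and a given letter is forced with probability at most $e^{-\beta k}$.
\end{lemma}
\begin{IEEEproof}
Let $k_1$ be the least integer with $(1-c_0)^{k_1}\le n^{-3\eta}$. For small $\eta$ we have $k_1<k$, and w.h.p.\ the following hold.
\begin{enumerate}[(i)]
\item The $k_1$-windows at different places of the dictionary are different.
\item Every window $u$ of a phrase with $|u|\ge k$ has $Q_0(u)\le e^{-\beta'|u|}$.
\end{enumerate}
Indeed, the law of a phrase is at most $n^{o(1)}$ times the i.i.d.\ law. For i.i.d.\ letters, two places agree with probability at most $(1-c_0)^{k_1}$, even if they overlap, and there are $n^{2\eta+o(1)}$ pairs. By Hoeffding's inequality, a window violates (ii) with probability $e^{-\Omega(k)}$, with a constant that does not depend on $\eta$, and there are $n^{\eta+o(1)}$ windows.

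Assume (i) and (ii). There are then no conflicts, and every head is followed by its body. Let $u$ be a window of a phrase with $|u|=j\ge k$. Call an occurrence of $u$ {\em false} if it does not extend to an occurrence of that phrase. Suppose that an occurrence of $u$ has a forced letter after its first $k_1$ letters. Applying (i) to the $k_1$ letters before the forced one shows that the forcing phrase is the phrase of $u$, in the same alignment. So the occurrence is not false, and $u$ is not a head. Consequently, a false occurrence of $u$ at a given position has probability at most
\[
\prod_{i>k_1}Q_0(u_i)\le c_0^{-k_1}e^{-\beta'j}.
\]
The same bound with $j=k$ holds for any occurrence of a given head. Put $p_j=J\ell c_0^{-k_1}e^{-\beta'\max\{j,k\}}$. A given letter is forced with probability at most $p_k$. Since $J\ell c_0^{-k_1}=n^{O(\eta)}$, for small $\eta$ we have $p_j\le e^{-\beta''\max\{j,k\}}$ with $\beta''=(\beta+\beta')/2$.

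Let $F$ be the forced value of $X_{j+1}$, or a blank if this letter is not forced. Given $F$, the letter $X_{j+1}$ is independent of the past, so $\delta_j(Q_\Phi)\le H(F|X^j)$. We can guess $F$ from $X^j$ with error probability at most $p_j$. For $j<k$ we guess a blank. For $j\ge k$, if $X^j$ is not a window of a phrase, then any forcing prefix lies within $X^j$ and $F$ is known. If $X^j$ is such a window, then $F$ is known unless the occurrence is false. Fano's inequality gives $\delta_j\le h_b(p_j)+p_j\ln q$. For large $n$ this is at most $Be^{-\beta j}$ for all $j$.
\end{IEEEproof}

{\em The Recording:} Consider a second experiment. Draw $S^N$ from $Q_0$ and draw the heads uniformly from $\set G$, {\em independently of $S^N$}. If a head begins an $\ell$-window of $S^N$, then the first such window is taken as its phrase. The other bodies are drawn independently from $Q_0$.

\begin{lemma}\label{lem:lazy}
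The law of $(\Phi,S^N)$ in the second experiment is within variational distance $o(1)$ of its law when $\Phi$ is drawn first and $S^N\sim Q_\Phi$.
\end{lemma}
\begin{IEEEproof}
Run the chain of $\Phi$ once from its stationary law and once from an empty past, using the same i.i.d.\ letters. The two runs agree unless one of the first $k$ stationary letters is forced. By Lemma~\ref{lem:member} we may therefore use the run with an empty past.

Let $\set E$ be the event that each head occurs at most once in $S^N$, that the occurrences of any two of the $J$ heads start at least $\ell$ apart, and that none starts after $N-\ell+1$. On $\set E$ the two experiments give the same probability to every outcome. In both, it is zero unless each occurring head is followed by its body. Otherwise it is $|\set G|^{-J}Q_0(s^N)$ times the $Q_0$-probabilities of the bodies whose heads do not occur.

Under $Q_0$, the expected number of pairs of positions that carry the same word of $\set G$ is at most
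\begin{align}
N^2n^{-1-\eta+o(1)}+Nk(1-c_0)^k=n^{1-\Omega(1)} \label{eq:pairs}
\end{align}
where the second term counts overlapping pairs. Put $p=J/|\set G|=(1+o(1))(\ln n)/n$. In the second experiment, $\set E$ fails with probability at most $pn^{1-\Omega(1)}+2N\ell p^2+\ell p\to0$.
\end{IEEEproof}

From now on we work in the second experiment. The code then has error probability $P_e(Q_0)$, and the heads are independent of $(S^N,X^n)$.

{\em Ross's Test:} Fix $0<\zeta<c_0/4$ with $h_b(2\zeta)+2\zeta\ln q<R/2$. Call two words of length $\ell$ {\em close} if they differ in at most $\zeta\ell$ places. Each row of $W_Z$ can be strictly separated from the convex hull of the others. Hence there are functions $f_a$ on $\set Z$ with
\[
\E[f_a(Z)|X=a]=0,\qquad \E[f_a(Z)|X=a']\ge1\quad\text{for }a'\ne a .
\]
Ross {\em finds} a phrase $\phi$ if $\sum_{j=1}^\ell f_{\phi_j}(Z_{i+j})\le\zeta\ell/2$ for some $0\le i\le n-\ell$. He {\em accepts} the block as innocent if he finds at least $(1-\zeta/2)\ln n$ phrases. By Hoeffding's inequality, except with probability $nJe^{-\Omega(\ell)}\to0$, he finds every phrase that occurs in $X^n$, and every phrase that he finds is close to a window of $X^n$.

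Suppose first that Joey is innocent, so that we may take $X^n=S^n$. By \eqref{eq:pairs} and $Q_0(\set G)\to1$, w.h.p.\ the $\ell$-windows of $S^n$ begin with $(1-o(1))n$ distinct words of $\set G$. Given $S^N$, the number of heads among these words is binomial with mean $(1-o(1))\ln n$. Thus Ross accepts w.h.p.

Suppose next that Joey uses the code. Let $A$ be the number of $\ell$-windows of $S^N$ that are close to a window of $X^n$. Except with probability $nJe^{-\Omega(\ell)}$, no phrase with an independently drawn body is close to a window of $X^n$. Any other phrase that is close to such a window has a head that begins one of the $A$ windows. Given $(S^N,X^n)$, the number of these heads is binomial with mean at most $JA/|\set G|$. Chebyshev's inequality yields
\begin{align}
\Pr[\text{Ross accepts},\ A\le(1-\zeta)n]\to0. \label{eq:A}
\end{align}

{\em Counting:} Each letter of $S^N$ differs from a given earlier letter with conditional probability at least $c_0$. Hence w.h.p.\ any two $\ell$-windows of $S^N$ differ in more than $2\zeta\ell$ places, and a window of $X^n$ is then close to at most one of them. If also $A>(1-\zeta)n$, then more than $(1-\zeta)n$ windows of $X^n$ are close to windows of $S^N$. Some residue class of starting positions modulo $\ell$ contains more than $(1-\zeta)n/\ell$ of them.

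In that case $X^n$ is within Hamming distance $2\zeta n$ of a concatenation of $\ell$-windows of $S^N$, padded at both ends with fewer than $\ell$ copies of a fixed letter. There are at most $\ell N^{n/\ell}=e^{o(n)}$ such concatenations. So $X^n$ lies in a list of size at most $e^{nR/2}$ that depends only on $S^N$. By \eqref{eq:A} and Lemma~\ref{lem:list}, Ross accepts with probability at most $P_e(Q_0)+o(1)$.

Lemma~\ref{lem:lazy} now gives $\E[s_{Q_\Phi}]\ge1-P_e(Q_0)-o(1)$. By Lemma~\ref{lem:member}, the same bound holds for some $Q_\Phi\in\set Q(\beta,B)$. This completes the proof of Theorem~\ref{thm1}.

\begin{example}
Consider binary symmetric channels with crossover probabilities $p_Y<p_Z<1/2$, no key, and i.i.d.\ uniform traffic. Require $d_Q\to0$ uniformly over $\set Q(\beta,B)$. The supremum of the reliable rates is $h_b(p_Z)-h_b(p_Y)$ if $\beta>\ln2$, and it is zero if $\beta<\ln2$. In the second case, biased i.i.d.\ traffic with entropy strictly between $0$ and $\beta$ still supports a positive rate. More random traffic can therefore be worse for a sender who has no model.
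\end{example}

\section{Throughput for Slowly Decaying Memory}
\label{sec:power}

For $\beta>\ln q$, Theorem~\ref{thm1}(a) applies to every source in the H\"older class. The next result covers all other values of $\beta$.

\begin{theorem}\label{thm2}
Let $Z=X$ and let $W_Y$ have positive capacity. Fix $0<\beta\le\ln q$, $B>0$, $0<c<1/q$ and $\lambda>1$. Write $\set H=\set H(\beta,B,c)$ and define $\gamma$ by \eqref{eq:gamma}.
\begin{enumerate}[(a)]
\item For $0<\gamma'<\gamma$ there are codes with $\ln L\ge n^{\gamma'}$ and keys of $o(n)$ bits such that $\sup_{Q\in\set H}[P_e(Q)+D_Q]\to0$.
\item Let $\gamma'>\gamma$. For every sequence of codes with $\ln L\ge n^{\gamma'}$ and keys of any length, there is one source $Q\in\set H$, not depending on $n$, such that $\limsup_{n\to\infty}[P_e(Q)+s_Q]\ge1$.
\end{enumerate}
\end{theorem}

Both parts use the order
\begin{align}
k=\Big\lceil\frac{3\ln n}{2\ln q+\beta}\Big\rceil,\qquad\text{for which}\qquad q^k=\Theta(n^{2-\gamma}),\quad q^k\ge n,\quad \theta^k=\Theta(n^{1/2-\gamma}). \label{eq:k}
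\end{align}
The {\em context} of position $i$ is $w_i=x_{i-k}^{i-1}$.

The choice of $k$ has a simple explanation. Joey copies his recording, and he may jump when the current context also appears in an unused part of it. This happens at a fraction $p\approx n/q^k$ of the positions and gives him about $np$ choices. A jump changes the next transition probabilities by about $\theta^k$. Ross does not know where the jumps are, so the divergence is about $n(p\theta^k)^2$. It is of order one when $np\approx n^\gamma$.

\subsection{Achievability}
All constants in this subsection are uniform over $Q\in\set H$. A quantity is {\em negligible} if it decays faster than every power of $n$. By \eqref{eq:holder}, $Q(a|uw)$ and $Q(a|w)$ differ by a factor of at most $1+B\theta^{|w|}/c$. With $C_0=\prod_{j\ge0}(1+B\theta^j/c)$, it follows that
\begin{align}
C_0^{-1}Q(v)\le Q(v|u)\le C_0Q(v)\qquad\text{for all words }u,v. \label{eq:qb}
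\end{align}

\begin{lemma}\label{lem:mix}
Fix $\eta>0$. Pieces of the recording that are separated by gaps of at least $n^\eta$ letters are within negligible variational distance of being independent.
\end{lemma}
\begin{IEEEproof}
We use a standard coupling, cf.\ \cite{BFG}. Continue the source from two different pasts and couple the next letters maximally at each step. After $j$ consecutive agreements, the next letters differ with probability at most $\min\{1-c,qB\theta^j\}$. From any state, the next $s$ letters therefore agree with probability at least some $c_1>0$ that does not depend on $s$. After such a run, a disagreement ever occurs with probability $O(\theta^s)$. With $s=\lfloor n^{\eta/2}\rfloor$, the two copies agree from time $s^2$ onward except with probability $(1-c_1)^s+O(\theta^s)$. Take one past to be empty and sum over the pieces.
\end{IEEEproof}

\begin{lemma}\label{lem:conc}
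Consider a random sequence in which every $k$-window, given the letters before it, equals $w$ with probability at most $C_0Q(w)$. Let $0\le f\le\bar f$ on $\set X^k$ and put $Q[f]=\sum_wQ(w)f(w)$. The sum of $f$ over $m$ consecutive windows exceeds $2C_0mQ[f]+k^3\bar f$ with probability at most $ke^{-k^2}$.
\end{lemma}
\begin{IEEEproof}
Group the windows by their starting position modulo $k$. For a group of $m'$ windows, the bound $e^x\le1+2x$ on $[0,1]$ gives $\E\exp(\sum f/\bar f)\le\exp(2C_0m'Q[f]/\bar f)$. Apply Markov's inequality to each of the $k$ groups.
\end{IEEEproof}

{\em Parameters:} Fix $0<\eta<(\gamma-\gamma')/7$ and put $\Delta=\lceil n^\eta\rceil$, $V=q^k$ and
\begin{align}
p=\frac{n}{\Delta^2V},\qquad b=\Big\lceil\frac{\Delta}{p}\Big\rceil,\qquad \mu=\frac{n}{\Delta b},\qquad r=\Big\lceil\frac1{p\Delta}\Big\rceil,\qquad t=\Big\lfloor\frac{n}{2r\Delta^3}\Big\rfloor .
\end{align}
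Both $\mu$ and $t$ are $\Theta(n^\gamma/\Delta^4)$, and $\Delta\le r\le b/2$ for large $n$. The last $n'=2rt\le n/\Delta^3$ positions of the block are {\em active}. They are divided into $t$ {\em frames} of length $2r$.

{\em Use of the Recording:} Joey cuts out the following pieces, with gaps of length $\Delta$. They take up $n+o(n)$ letters. By Lemma~\ref{lem:mix} we treat them as independent.
\begin{itemize}
\item A {\em main piece} of length $n$.
\item A {\em pool} of pieces of length $4b$. Their number is Poisson with mean $\mu$. It is capped at $2\mu$, which has a negligible effect. Each piece gets an independent {\em height}, uniform on $[0,1]$.
\item A sample of $\lceil\sqrt n\,\rceil$ pieces of length $l+1$, where $l=\lceil\sqrt{\ln n}\,\rceil$. Let $\hat Q$ be the Markov model of order $l$ defined by their empirical distribution.
\end{itemize}
Except with negligible probability, the empirical distribution is accurate to within $n^{-1/5}$, while the true values are at least $c^{l+1}=n^{-o(1)}$. Since $k\theta^l\to0$, we then have $1/2\le\hat Q(w)/Q(w)\le2$ for all $w\in\set X^k$. We fix such a $\hat Q$. The weights $\omega(w)=\min\{1,1/(V\hat Q(w))\}$ satisfy
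\begin{align}
VQ(w)\omega(w)\le2,\qquad\text{and}\qquad VQ(w)\omega(w)\ge\tfrac12\quad\text{if }Q(w)\ge\tfrac1{2V}. \label{eq:omega}
\end{align}

{\em The Walk:} Joey puts a pointer at the start of the main piece. At each step he sends the letter under the pointer and advances it. A fixed letter is used if a piece runs out. He also keeps a {\em level} for every word $v$ of length $4b$, initially zero. Before sending at an active position $i$, he does the following.
\begin{enumerate}
\item For each $v$ and each $j\le b$ with $v_j^{j+k-1}=w_i$, in turn, he raises the level of $v$ by $\omega(w_i)/\Delta$. Every pool piece equal to $v$ whose height is passed by this rise gives an {\em offer} $(v,j)$.
\item If there are offers, he selects one uniformly and tosses a fair coin. On heads he {\em jumps}, that is, he moves the pointer to letter $j+k$ of the offered piece.
\end{enumerate}
The levels ensure that every search examines a part of the pool that earlier searches have not biased. This device is the soft local time of \cite{PT}.

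{\em Encoding:} The key is a pair $(K_1,K_2)$ of elements of the field with $2^{rt}$ elements, so it has $n'$ bits. Messages are distinct field elements. Read $K_1m+K_2$ as a vector $\xi(m)\in\{\pm1\}^{rt}$. These vectors are uniform and pairwise independent. Split $\xi(m)$ into parts $\xi_1(m),\dots,\xi_t(m)$ of length $r$, one for the second half of each frame. Choose $\psi:\set Y\to[0,1]$ such that $\bar\psi(x)=\E[\psi(Y)|X=x]$ is not constant.

Joey changes at most one coin in frame $s$, namely the coin at the first step with an offer, if that step is in the first half of the frame. Let $\mathbf u,\mathbf u'\in[0,1]^r$ be the values of $\bar\psi$ that the current piece and the selected offer would produce in the second half if there were no later jump. He jumps if $\langle\xi_s(M),\mathbf u'-\mathbf u\rangle$ is positive, stays if it is negative, and tosses a coin if it is zero.

The vector $\xi_s(M)$ is symmetric and is used for this decision only. The decision is therefore still a fresh fair coin. Hence $X^n$ is independent of $M$ and has the law of the walk described above.

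{\em Decoding:} Let $\mathbf y_s$ be the vector of the values $\psi(Y_i)$ in the second half of frame $s$. Chandler maximizes $T(m)=\sum_{s=1}^t\langle\xi_s(m),\mathbf y_s\rangle$.

{\em The Ideal Walk:} We first analyze the walk with an ideal pool. For each word $v$ of length $4b+n$, the ideal pool has copies of $v$ whose heights form a Poisson process of rate $\mu Q(v)$ on $[0,\infty)$. These processes are independent. The real pool is obtained by keeping the heights up to $1$ and the first $4b$ letters of each piece.

Given all earlier steps, the points above the current levels are again independent Poisson processes. By stationarity of $Q$, the number of offers at step $i$ is thus Poisson with mean
\[
\mu b\,Q(w_i)\omega(w_i)/\Delta=pVQ(w_i)\omega(w_i)\le2p .
\]
The offers are independent. For each, $j$ is uniform and $v$ has the law $Q$ conditioned on $v_j^{j+k-1}=w_i$. In particular, the letters after the match have the law $Q(\cdot|w_i)$. The jump probability is a function $\nu_i\le p$ of $w_i$, and we put $\nu_i=0$ at inactive positions. If $E_i$ indicates a jump at step $i$, then
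\begin{align}
P(x^n,e^n)=\prod_{i=1}^n\nu_i^{e_i}(1-\nu_i)^{1-e_i}\,Q(x_i|x_{\tau_i}^{i-1}) \label{eq:law}
\end{align}
where $\tau_i+k$ is the time of the last jump up to step $i$, and $\tau_i=1$ if there has been none.

Let $\set F_i$ record the letters sent, the times of the offers and the jumps up to step $i$. A jump retains the last $k$ letters as history. The argument for \eqref{eq:qb} therefore gives
\begin{align}
C_0^{-1}Q(w)\le\Pr[X_{i+1}^{i+k}=w\,|\,\set F_i]\le C_0Q(w). \label{eq:win}
\end{align}
The words with $Q(w)\ge1/(2V)$ have total probability at least $1/2$. By \eqref{eq:omega} and \eqref{eq:win}, if step $i+k+1$ is active, then
\begin{align}
\Pr[\text{there is an offer at step }i+k+1\,|\,\set F_i]\ge p/(8C_0). \label{eq:offer}
\end{align}

{\em The Real Walk:} We show that the two walks agree except with negligible probability. By \eqref{eq:offer}, some $b$ consecutive active steps pass without a jump with probability at most $ne^{-\Omega(\Delta/k)}$. Otherwise Joey never reads a pool piece beyond letter $2b+k+2r\le4b$.

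It remains to show that all offers have height at most one. Let $f_i(w)$ be $\omega(w)$ times the number of active steps up to $i$ with context $w$. Apply Lemma~\ref{lem:conc} to the indicator of each $w$, using \eqref{eq:win}. Except with negligible probability, for all $i$ and $w$,
\[
f_i(w)\le2C_0n'Q(w)\omega(w)+k^3\le4C_0n'/V+k^3\le2k^3 .
\]
Also, $Q[f_i]\le2n'/V$ by \eqref{eq:omega}. The function $f_i$ is determined before the offers of step $i$ are drawn. An offer $(v,j)$ at that step has height at most
\begin{align}
\frac1\Delta\sum_{j'\le b}f_i\big(v_{j'}^{j'+k-1}\big). \label{eq:height}
\end{align}
Suppose that $f_i\le2k^3$. The windows that overlap the match contribute at most $4k^4$ to the sum. By \eqref{eq:qb}, the part of $v$ before the match has a law that is at most $C_0$ times $Q$, and so has the part after it. Apply Lemma~\ref{lem:conc} under $Q$. Except with probability $C_0ke^{-k^2}$, each part contributes at most $4C_0bn'/V+2k^6$. Since $bn'/V\le2$, the value of \eqref{eq:height} is then $O(k^6/\Delta)<1$. The expected number of offers is at most $n$, so the claim follows.

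{\em Secrecy:} Consider the ideal walk and fix $x^{i-1}$ and $j\le i$. In \eqref{eq:law}, changing $e_j$ from $0$ to $1$ shortens the history of the letters from position $j$ up to the next jump. The letter at position $j+m$ keeps $k+m$ letters of history. The change thus multiplies $P(x^{i-1},e^i)$ by at most $C_0p/(1-p)$. It follows that
\[
\Pr[E_j=1\,|\,X^{i-1}=x^{i-1}]\le2C_0p .
\]
If the last jump was at $j$, then the probability of each value of $X_i$ is within $B\theta^{k+i-j}$ of its innocent value. Hence
\[
|P(a|x^{i-1})-Q(a|x^{i-1})|\le\sum_{j\le i}2C_0pB\theta^{k+i-j}=O(p\theta^k).
\]
The difference is zero at inactive positions. We apply the chain rule and bound each divergence by the $\chi^2$-distance. Since $\theta^{2k}/V^2\le n^{-3}$, we obtain
\begin{align}
D(P_{X^n}\|Q_{X^n})=O(n'p^2\theta^{2k})=O(\Delta^{-7}).
\end{align}
By Lemma~\ref{lem:cont}, the divergence also vanishes for the real walk. As $X^n$ is independent of $M$, we have $D_Q\to0$.

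{\em Reliability:} We again use the ideal walk. Write $\xi_s=\xi_s(M)$ and $T_s=\langle\xi_s,\mathbf y_s\rangle$. Condition on the letters, outputs, offer times, jumps and signs from before frame $s$. Joey never looks past the end of a frame, so the unread letters of the current piece keep their conditional law under $Q$, and \eqref{eq:offer} still applies. The first half of the frame contains $\lfloor r/(k+1)\rfloor$ disjoint stretches of $k+1$ steps. It therefore contains an offer with probability $\Omega(pr/k)=\Omega(1/(k\Delta))$.

Given $\mathbf u$, $\mathbf u'$, the decision and the inputs and outputs of the frame, the law of $\xi_s$ is at most twice the uniform law. For any $\mathbf z\in[-1,1]^r$ that is determined by these quantities, the conditional mean of $\langle\xi_s,\mathbf z\rangle^2$ is thus at most $2r$. In particular, $\E[T_s^2]\le2r$.

If the first half has no offer, then $T_s$ has mean zero. Suppose that it has one, and condition on $\mathbf u$ and $\mathbf u'$. If there were no later jump, the mean of $T_s$ would be
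\[
\E\max\{\langle\xi_s,\mathbf u\rangle,\langle\xi_s,\mathbf u'\rangle\}=\tfrac12\E|\langle\xi_s,\mathbf u'-\mathbf u\rangle|\ge\frac{|\mathbf u'-\mathbf u|_2}{2\sqrt3}
\]
by Khintchine's inequality. A later offer occurs in the frame with probability at most $4pr=O(1/\Delta)$, so later jumps change the mean by $O(\sqrt r/\Delta)$. Given $\mathbf u$ and the preceding offered letters, each offered letter takes every value with probability at least $c$. Since $\bar\psi$ is not constant,
\[
\E|\mathbf u'-\mathbf u|_2\ge\E\big[|\mathbf u'-\mathbf u|_2^2\big]/\sqrt r=\Omega(\sqrt r).
\]
Altogether, the conditional mean of $T_s$ is at least $g=c_2\sqrt r/(k\Delta)$ for a constant $c_2>0$.

The differences between the $T_s$ and their conditional means are uncorrelated. Chebyshev's inequality gives $\Pr[T(M)\le tg/2]\le8r/(tg^2)$. For $m\ne M$, the vector $\xi(m)$ is independent of $Y^n$, so Hoeffding's inequality gives $\Pr[T(m)\ge tg/2]\le\exp(-tg^2/(8r))$. Finally,
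\[
tg^2/r=\Theta\big(n^\gamma/(k^2\Delta^6)\big)
\]
grows faster than $n^{\gamma'}$. With $L=\lceil\exp(n^{\gamma'})\rceil\le2^{rt}$, the union bound gives $P_e(Q)\to0$ uniformly. This proves (a).

\subsection{Converse}
We prove (b). If $\gamma=1$, the claim follows from Lemma~\ref{lem:list} with $\set L=\set X^n$. So let $\gamma<\gamma_1<\gamma_2<\min\{\gamma',1\}$. By \eqref{eq:k} we can fix $\eta>0$ such that $2N^2e^{\eta k}q^{-k}\le n^{\gamma_1}$ for large $n$.

Let $Q_g$ be a Markov source of fixed finite order whose transition probabilities $g(a|w)$ lie in $[c,e^\eta/q]$. Put $\epsilon=(1-\theta)B\theta^k$. For a map $\sigma:\set X^k\to\set X$, let $Q_\sigma$ be the Markov source with transition probabilities
\begin{align}
g_\sigma(a|w)=(1-\epsilon)g(a|w)+\epsilon\one\{a=\sigma(w)\},\qquad w\in\set X^k. \label{eq:pert}
\end{align}
Thus every context has a slightly favored letter.

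\begin{lemma}\label{lem:scale}
As $n\to\infty$, the laws of $k$ consecutive letters under $Q_\sigma$ and $Q_g$ are within variational distance $o(1)$, uniformly in $\sigma$. Moreover, $\max_\sigma[P_e(Q_\sigma)+s_{Q_\sigma}]\ge1-o(1)$.
\end{lemma}
\begin{IEEEproof}
The chains $g_\sigma$ and $g$ can be coupled for $2k$ steps, except with probability $2k\epsilon\to0$. The fixed chain $g$ forgets its start during the first $k$ of these steps, up to a distance $o(1)$. This gives the first claim. We may therefore draw $S^k$ from $Q_g$ and the rest of $S^N$ by \eqref{eq:pert}.

Choose the $\sigma(w)$ independently, with $\sigma(w)\sim g(\cdot|w)$. Given $S^N$ they remain independent, and they are independent of $X^n$. By Bayes' rule, the conditional law of $\sigma(w)$ is
\begin{itemize}
\item $g(\cdot|w)$, if $w$ is not a context in $S^N$;
\item $(1-\epsilon)g(\cdot|w)+\epsilon\one\{\cdot=a\}$, if $w$ is a context exactly once and is followed by $a$;
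\item within distance $O(k^2\epsilon)$ of $g(\cdot|w)$, if $w$ is a context at most $k^2$ times.
\end{itemize}

Call a sequence {\em sparse} if no word of length $k$ occurs in it more than $k^2$ times. Put $\bar p=(e^\eta/q+\epsilon)^k$. For large $n$ we have $N^2\bar p\le n^{\gamma_1}$ and $N\bar p\le1$. A sequence that is not sparse contains $k$ disjoint copies of some word. For $S^N$ this has probability at most $q^k\binom Nk\bar p^{\,k}\le q^k/k!\to0$. Two given $k$-windows of $S^N$ agree with probability at most $\bar p$, even if they overlap. So the number $\Gamma$ of positions of $S^N$ with a repeated context has mean at most $n^{\gamma_1}$. We may assume that $S^N$ is sparse and that $\Gamma\le kn^{\gamma_1}$.

Ross knows $\sigma$ and computes
\begin{align}
T=\sum_{i=k+1}^n\frac{\one\{X_i=\sigma(w_i)\}-g(X_i|w_i)}{1-g(X_i|w_i)} .
\end{align}
He accepts if $X^n$ is sparse and $T\ge\epsilon(n-k-n^{\gamma_2})$.

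Call position $i>k$ a {\em copy} if $w_i$ is a context exactly once in $S^N$ and is followed there by $X_i$. Let $F$ be the number of positions $i>k$ that are not copies. Condition on $S^N$ and on a sparse $X^n$. The term of a copy has mean exactly $\epsilon$. At most $k^2\Gamma$ positions have a context that is repeated in $S^N$, and their terms have means of size $O(k^2\epsilon)$. Every other term has mean at most zero. The terms are bounded by $1/c$, and those with different contexts are independent. Hence
\begin{align}
\E[T|S^N,X^n]&\le\epsilon\big(n-k-F+o(n^{\gamma_2})\big) \label{eq:mean}\\
\mathrm{Var}[T|S^N,X^n]&\le k^2n/c^2=o(\epsilon^2n^{2\gamma_2}) \label{eq:var}
\end{align}
where the last step uses $\epsilon=\Theta(n^{1/2-\gamma})$.

If Joey is innocent, we may take $X^n=S^n$. All but at most $\Gamma$ positions are then copies, and the others have repeated contexts. The conditional mean of $T$ is $\epsilon(n-k+o(n^{\gamma_2}))$, so by \eqref{eq:var} Ross accepts w.h.p.

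If Joey uses the code, \eqref{eq:mean} and \eqref{eq:var} give $\Pr[\text{Ross accepts},\ F>2n^{\gamma_2}]\to0$. Given $S^N$, a sequence is determined by its first $k$ letters and by the locations and letters of the positions that are not copies. The sequences with $F\le2n^{\gamma_2}$ therefore form a list of size at most
\[
q^k(nq+1)^{2n^{\gamma_2}}=o(L).
\]
By Lemma~\ref{lem:list}, Ross accepts with probability at most $\E[P_e(Q_\sigma)]+o(1)$. Thus $\E[P_e(Q_\sigma)+s_{Q_\sigma}]\ge1-o(1)$.
\end{IEEEproof}

We now combine infinitely many block lengths into one source. Start from $g_0\equiv1/q$. Given $g_{j-1}$, apply Lemma~\ref{lem:scale} at a large block length $n_j$, with parameters $N_j$, $k_j>k_{j-1}$ and $\epsilon_j$. This gives transition probabilities $g_j$ and a source $Q_j$. We choose $n_j$ so large that
\begin{itemize}
\item all values of $g_j$ lie in the open interval $(c,e^\eta/q)$;
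\item $P_e(Q_j)+s_{Q_j}\ge1-1/j$ at block length $n_j$;
\item for $j\ge2$, the laws of $N_{j-1}$ letters under $Q_j$ and $Q_{j-1}$ are within distance $2^{-j}$.
\end{itemize}
The finite-dimensional laws of the $Q_j$ converge to those of a source $Q$. If two pasts agree in their last $i$ letters, then their values of $g_j$ differ by at most $\sum_{m:\,k_m>i}\epsilon_m\le B\theta^i$. Both probabilities in the second part of \eqref{eq:holder} are averages of such values. Hence every $Q_j$ lies in $\set H$, and so does the limit $Q$.

The laws of $N_j$ letters under $Q$ and $Q_j$ are within distance $2^{-j}$. At block length $n_j$ we therefore have $P_e(Q)+s_Q\ge1-1/j-3\cdot2^{-j}$. This completes the proof of Theorem~\ref{thm2}.

\begin{example}
For binary traffic with $\beta=\frac12\ln2$, the exponent is $\gamma=4/5$. Next, suppose that a sequence of codes carries $n^{1/2+\eta}$ nats for some $\eta>0$ and that $Z=X$. Applying Theorem~\ref{thm2}(b) with a small $\beta$ gives one source in a H\"older class on which the codes fail. This source is mixing, and its entropy rate is as close to $\ln q$ as we like if $c$ is close to $1/q$. In particular, no stegosystem in our model has a positive rate, vanishing error probability and vanishing variational distance for every ergodic source of high entropy, even if the convergence may depend on the source.
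\end{example}

\section{Hypothesis Testing}
\label{sec:hyp}

Ross decides between $Q_{Z^n}$ and $P_{Z^n}$. The smallest possible sum of his false alarm and missed detection probabilities is $1-s_Q$. For the codes of Theorems~\ref{thm1}(a) and \ref{thm2}(a), this sum tends to one uniformly over the class. His exact knowledge of $Q$ is then of no use to him.

The converses give the opposite extreme. Consider codes that exceed the limit of Theorem~\ref{thm1}(c) and are reliable for $Q_0$, or that exceed the limit of Theorem~\ref{thm2}(b) and are reliable on $\set H$. Then both of Ross's error probabilities tend to zero for suitable sources in the class. In the first case the source depends on $n$. In the second case it is fixed, and the limit is taken along a subsequence.

\section{Discussion}
\label{sec:dis}

The closest earlier coding result is that of Ryabko and Ryabko \cite{RR11}, from which we take the idea of coding within a Markov type class. Their channel is noiseless and the order is bounded. Theorem~\ref{thm1}(a) combines this idea with the resolvability bound of \cite{HK}. Ornstein and Weiss \cite{OW} showed that $n$ letters reveal the statistics of blocks of length up to about $(\ln n)/\bar H$, and Lemma~\ref{lem:pi} is in this spirit. Stealth requires the statistics of blocks of length about $(\ln n)/\beta$. The threshold lies where the two lengths meet.

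Lower bounds for steganography have been obtained from random support sets, both for the number of oracle queries \cite{Dedic} and for the description length of perfectly secure systems \cite{RR09}. The sources in Theorem~\ref{thm2}(b) are stationary and forbid no word, and Theorem~\ref{thm1}(c) holds through a noisy channel. The test in Lemma~\ref{lem:scale} is related to the verifiers for sample amplification in \cite{AGSV}, which also know a distribution that the generator sees only through samples. In the universal covertness of \cite{CBY}, the message source is unknown and the law to be imitated is known. Throughputs between $\sqrt n$ and $n$ also occur in \cite{LK}, where they are caused by vanishing power and the statistics are known.

Generating text by continuing from another occurrence of the current context goes back to Shannon \cite{Shannon}, and a similar step is used in the matched-block bootstrap \cite{Carlstein}. The choice between two candidates by a keyed score resembles the tournament sampling of \cite{SynthID}. What Theorem~\ref{thm2}(a) adds is that the jumps can be hidden well enough for the divergence to be quadratic in their frequency.

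Several cases remain open. We have not treated the boundary $\bar H(Q)=\beta$ in Theorem~\ref{thm1}, and part (c) is proved only when the actual traffic is i.i.d. Over the class $\set Q(\beta,B)$ we control variational distance, while the divergence bound needs the H\"older condition. Theorem~\ref{thm2}(a) holds for every $W_Z$ by data processing, but noise at Ross may allow a larger exponent. We also do not know the exponent for $\lambda=1$ or for recordings that are polynomially longer than the block.

\end{document}
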